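# Inference on Treatment Effects in Dynamic Panels with Unrestricted Unit Effects: Sharp Rates and the Failure of the Product Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a treatment effect can be estimated at the parametric rate in a partially linear dynamic panel whose outcome and treatment equations each contain an unknown function and an unrestricted unit effect. Let the two functions have smoothness $s_e$ and $s_p$ in $d$ dimensions. Without feedback, or without unit effects, $s_e+s_p>d/2$ suffices. We show that in a short panel with both, the maximum replaces the sum. Root-$N$ estimation is possible if $\max(s_e,s_p)>d/2$ and impossible if $\max(s_e,s_p)<d/2$. Below this threshold, the best exponent that can be guaranteed for every degree of persistence is $\max(s_e,s_p)/d$. The upper bound comes from a method that turns any online regression learner into a debiased estimator. When the learner's regret is smaller than $\sqrt{NT}$ by logarithmic factors, the method gives simultaneous Gaussian inference on high-dimensional heterogeneous effects, in long panels and in panels with as few as two periods. It needs no sparsity of the unit effects and no model for the treatment or the feedback.

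*Keywords:* Dynamic panel data, fixed effects, feedback, CATE, minimax rates, online learning.

## 1. Introduction

A dynamic panel regression guards against confounding in two ways: it adjusts flexibly for the observed history, and it includes a unit effect. Semenova, Goldman, Chernozhukov and Taddy (2023), henceforth SGCT, combined the two by orthogonalization and obtained inference on high-dimensional conditional average treatment effects (CATE). They verify their conditions for the Lasso, with weakly sparse unit effects and $T/\log N\to\infty$. They leave open both non-sparse unit effects and other learners. This paper asks what is possible once these restrictions are removed.

The main points can be seen in their two-equation model with a constant effect:
$$
Y_{it}=\beta_0P_{it}+e_0(X_{it})+\alpha_i+U_{it},\qquad P_{it}=p_0(X_{it})+\xi_i+V_{it}.
$$
The controls $X_{it}\in[0,1]^d$ may respond to past outcomes and treatments. We call this feedback. The functions $e_0$ and $p_0$ have Hölder smoothness $s_e$ and $s_p$.

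Orthogonal methods rest on a product rule: errors in the two nuisance functions multiply. As a result, root-$N$ estimation is possible in a cross section when $s_e+s_p>d/2$. The same holds with unit effects if there is no feedback.

Our main result is that the product rule fails, for every estimator, when unit effects and feedback are both present and $T$ is fixed. The optimal exponent of $N$ becomes
$$
\min\Big\{\frac12,\ \frac{\max(s_e,s_p)}{d}\Big\},
$$
in the sense made precise in Theorem 4.3. The smoothness of the rougher function does not enter. For example, with five controls and twice differentiable nuisance functions, the exponent is $1/2$ in a cross section and $2/5$ in a dynamic panel. Likewise, first-stage fits with errors $\rho_e$ and $\rho_p$ leave an unavoidable error of order $\min(\rho_e,\rho_p)$ instead of $\rho_e\rho_p$.

The positive half of this result is not specific to smoothness classes. We run two copies of an online learner, tilted in opposite directions, and use their disagreement as an instrument. The bias of the resulting estimator is the learner's average regret, up to logarithms. For standard classes that can be learned faster than $n^{-1/4}$, this is the square of the regression rate. We obtain analogues of the three main conclusions of SGCT: near-oracle rates for a sparse CATE, Gaussian approximation, and simultaneous confidence bands. In exchange we assume bounded errors and an approximately stable distribution of the regressors.

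We now relate these results to the literature. Debiased estimators exist for static panels (Clarke and Polselli, 2023) and for linear dynamic panels (Chernozhukov, Fernández-Val, Huang and Wang, 2024). Su and Lu (2013) estimate a nonparametric dynamic panel by kernels. Closest in setting is Wu, Sun and Xiao (2026), who debias a nonparametric dynamic panel with fixed $T$ by estimating a Riesz representer in a dictionary. That representer depends on the feedback process, which we neither model nor learn. To our knowledge, the minimax rate in this model was not known.

For cross sections, the product rule appears in Donald and Newey (1994) and Chernozhukov et al. (2018). Its optimality given fixed first-stage fits is studied by Balakrishnan, Kennedy and Wasserman (2023). Hirshberg and Wager (2021), Gu, Yin, Cai and Fan (2026) and Gu (2026) debias by balancing over one function class, and the last two obtain the square of a learner's stochastic error. Their weights use all regressors in the sample. Under feedback, such weights are correlated with the errors.

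Several ingredients of our method are borrowed. The moment condition is that of Anderson and Hsiao (1981). Its positivity under stationarity underlies temporal-difference learning (Tsitsiklis and Van Roy, 1999). Predictable debiasing weights appear in Deshpande, Mackey, Syrgkanis and Taddy (2018), and choosing them to offset a running imbalance follows Blackwell (1956) and Vovk, Takemura and Shafer (2005). The lower bound compares mixtures, as in Robins et al. (2009), on a design with gaps, as in Kennedy et al. (2024). Its new element is a pair of dynamic panel models whose laws agree exactly unless the controls link many units or form a cycle.

**Structure of the paper.** Section 2 sets up the model and Section 3 defines the estimators. Section 4 states the results. Section 5 verifies the assumptions, and Section 6 discusses their limits. Proofs are in the appendices.

## 2. The Set Up

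### Model

Write $W_{it}=(X_{it},P_{it})$. Let $\Phi_{it}$ be generated by the unit effects of unit $i$ and its data before period $t$. We assume
$$
Y_{it}=f_0(W_{it})+\alpha_i+U_{it},\qquad \mathrm E[U_{it}\mid\Phi_{it},W_{it}]=0. \tag{2.1}
$$
The function $f_0$ lies in a normed space $\mathcal H$ with $\sup|f|\le\|f\|$.

**Example 1 (CATE).** Let $f(W)=D(W)'\beta+e(X)$, where $D(W)\in[-1,1]^{d_\beta}$ collects interactions of the treatment with the controls. We identify $f$ with $(\beta,e)$ and put $\|f\|=\|\beta\|_1+\|e\|_\infty$.

The treatment equation is needed only in Section 4.3:
$$
P_{it}=p_0(X_{it})+\xi_i+V_{it},\qquad \mathrm E[V_{it}\mid\Phi_{it},X_{it}]=0. \tag{2.2}
$$

### Pairs and Moments

We arrange the data in $M$ *pairs*. A pair consists of two trajectories $(W_t,Y_t)$ and $(\tilde W_t,\tilde Y_t)$ of length $q\ge2$. In a short panel these are two units. In a long panel they are two separated time blocks of one unit. In both cases $n:=Mq$ is of order $NT$; see Section 5.1. Define
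$$
S_t=(W_t,\tilde W_t),\qquad \Delta f(S_t)=f(W_t)-f(\tilde W_t),\qquad Z_t(f)=Y_t-\tilde Y_t-\Delta f(S_t).
$$
Fix a lag $1\le r\le q/2$. The moment of pair $j$ with instrument $g$ is
$$
I_j(g,f)=\frac1{q-r}\sum_{t=1}^{q-r}g(S_t)\{Z_t(f)-Z_{t+r}(f)\}.
$$
It is free of the unit effects, and of any time effects shared by the two trajectories.

### Targets and Learners

A target is a number $\theta_0=\mathrm EA_j(f_0)$, where the *score* $f\mapsto A_j(f)$ is affine and computable from pair $j$. A dot denotes the linear part of an affine map. In Example 1, the score for $\beta_{0k}$ is simply $A_j(f)=\beta_k$.

A *learner* is a measurable rule that, in round $j$, announces $f_j\in\mathcal H$ and then receives a linear functional $G_j$ of norm at most one. It has *regret* $R\ge0$ if, for every such sequence,
$$
\sum_{j}\big\{2G_j(f_j-f_0)-G_j(f_j-f_0)^2\big\}\le R. \tag{2.3}
$$
The number of rounds is known to the learner and is at most $M$. The left side equals $\sum_j\{(y_j-G_jf_j)^2-(y_j-G_jf_0)^2\}$ for the responses $y_j=G_jf_j-1$. Thus (2.3) is the usual guarantee for online least squares with linear measurements.

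## 3. Estimation and Inference

Let $B$ and $\gamma$ be the constants in the assumptions below. Fix $x\ge1$ and a sufficiently large constant $C_0=C_0(B,\gamma)$. Put
$$
\ell=1+\log(1+4BM),\qquad \bar R=\ell^2(R+x),\qquad \lambda=M/\bar R,\qquad \varrho=1/(C_0\ell^2),
$$
and let $\varphi(u)=\operatorname{sign}(u)\log(1+|u|)$.

**Algorithm 1 (Opposed learners).** Start two copies of the learner, labelled $+$ and $-$. For $j=1,\dots,M$:

1. Obtain $f_j^+$ and $f_j^-$. Form the instrument and the corrected score
$$
h_j=\frac{16B}{\gamma}\,\varphi\big(\lambda\,\Delta(f_j^+-f_j^-)\big),\qquad \Psi_j(f)=A_j(f)+I_j(h_j,f).
$$
2. Give copy $\pm$ the functional $\varrho G_j^\pm$, where
$$
G_j^\pm(f)=-I_j(\Delta f,f_j^\pm)\mp\dot\Psi_j(f).
$$

With $\bar f_j=(f_j^++f_j^-)/2$, report $\hat\theta=M^{-1}\sum_j\Psi_j(\bar f_j)$ and $\hat f=M^{-1}\sum_j\bar f_j$.

The first term of $G_j^\pm$ pulls both copies toward $f_0$. The second term ensures that the cumulative bias of copy $+$ is not very negative and that of copy $-$ is not very positive. The instrument keeps the first bias from exceeding the second by much. Both are therefore small.

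For inference we use independent groups, in the spirit of Ibragimov and Müller (2010).

**Algorithm 2 (Simultaneous inference).** Given $d_\theta$ targets, let $l=\log(nd_\theta)$ and $K=\lceil l^8\rceil$, and fix any $\varsigma>0$.

1. Split the pairs into $K$ equal groups. We take $M$ divisible by $K$, discarding fewer than $K$ pairs.
2. In each group $g$, run Algorithm 1 for each target, with $M/K$ in place of $M$ and $x=2l$. Add independent $N(0,\varsigma^2K/n)$ noise to each estimate. Call the resulting vector $\check\theta_g$.
3. Report $\bar\theta=K^{-1}\sum_g\check\theta_g$ and $\hat\Sigma=nK^{-2}\sum_g(\check\theta_g-\bar\theta)(\check\theta_g-\bar\theta)'$.

The added noise can be arbitrarily small. It only rules out a degenerate variance.

## 4. Theoretical Results

### 4.1. Debiasing with an Arbitrary Learner

Let $(S,S')=(S_\tau,S_{\tau+r})$, where $\tau$ is an independent uniform draw from $\{1,\dots,q-r\}$. Put $|f|^2=\mathrm E\,\Delta f(S)^2$. Call $g$ antisymmetric if $g(w,\tilde w)=-g(\tilde w,w)$. Fix $B\ge1$ and $\gamma\in(0,1]$.

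**Assumption 4.1 (Sampling).** The pairs are i.i.d. The errors $\varepsilon_t=U_t-\tilde U_t$ satisfy $|\varepsilon_t|\le B$ and $\mathrm E[\varepsilon_t\mid S_1,\dots,S_t,\varepsilon_1,\dots,\varepsilon_{t-1}]=0$.

**Assumption 4.2 (Within variation).** (a) For every bounded antisymmetric $g$,
$$
\mathrm E\{g(S)-g(S')\}^2\ge2\gamma\,\mathrm Eg(S)^2-M^{-1}\|g\|_\infty^2 .
$$
(b) The law of $S'$ is at most $1+\gamma/(8\ell)$ times the law of $S$.

Part (a) says that a fraction of the variation in the regressors occurs over time, so small $\gamma$ permits high persistence. Part (b) holds if the marginal law of $S_t$ does not change with $t$.

**Assumption 4.3 (Score).** We have $|A_j(f_0)|\le B$ and $\operatorname{Var}A_j(f_0)\le B^2/q$. There is a function $w$ with $\|w\|_\infty\le B$ such that, for all $f\in\mathcal H$,
$$
|\dot A_j(f)|\le B\|f\|,\qquad \mathrm E\dot A_j(f)^2\le B^2|f|^2,\qquad \mathrm E\dot A_j(f)=\mathrm E[w(S)\Delta f(S)].
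$$

This is an overlap condition. The function $w$ is unknown and is never estimated.

**Assumption 4.4 (Learner).** The learner has regret $R$. Its announcements and $f_0$ have norm at most $B$.

Write $\mathrm E_{j-1}$ for expectation given the first $j-1$ pairs, and let $\zeta_j=\Psi_j(f_0)-\theta_0$.

**Theorem 4.1 (The bias is the regret).** *Under Assumptions 4.1–4.4, the $\zeta_j$ are martingale differences with $|\zeta_j|\le C\ell$. With probability at least $1-8e^{-x}$,*
$$
\Big|\hat\theta-\theta_0-\frac1M\sum_j\zeta_j\Big|\le\frac{C\bar R}{M},\qquad \sum_j\mathrm E_{j-1}\zeta_j^2\le\frac{CM}{q},\qquad |\hat f-f_0|^2\le\frac{C\bar R}{M}.
$$
*The constant $C$ depends only on $B$, $\gamma$ and $C_0$.*

The error is therefore of order $n^{-1/2}+\bar R/M$. There is no term of order $1/T$.

### 4.2. Simultaneous Inference

**Theorem 4.2.** *Suppose Assumptions 4.1–4.4 hold for each of $d_\theta$ targets, with fixed $B$ and $\gamma$. Let $n\to\infty$ with*
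$$
q(R+1)\,l^{12}=o(\sqrt n). \tag{4.1}
$$

*(a) There are covariance matrices $\Sigma$ with $\varsigma^2\le\Sigma_{kk}\le C$ such that, with the supremum taken over rectangles $\mathsf R$,*
$$
\sup_{\mathsf R}\big|\Pr\{\sqrt n(\bar\theta-\theta_0)\in\mathsf R\}-N(0,\Sigma)(\mathsf R)\big|\to0 .
$$

*(b) The same holds in probability with $\hat\Sigma$ in place of $\Sigma$.*

*(c) Suppose $\theta_0$ has at most $s_\beta$ nonzero entries. Hard thresholding $\bar\theta$ at a large multiple of $\sqrt{l/n}$ gives $\ell_2$ error $O_P(\sqrt{s_\beta l/n})$ and $\ell_1$ error $O_P(s_\beta\sqrt{l/n})$.*

Simultaneous confidence bands are obtained by simulating from $N(0,\hat\Sigma)$.

### 4.3. The Minimax Rate

Fix $T\ge2$ and let the $N$ units be i.i.d. Let $\mathcal P(\gamma)$ be the set of laws that satisfy (2.1) and (2.2) with $f_0(W)=\beta_0P+e_0(X)$ and $X\in[0,1]^d$, together with the following conditions.

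1. $|\beta_0|,|P_t|,|Y_t|,|\alpha|,|\xi|,\|e_0\|_\infty,\|p_0\|_\infty\le1$, and $\mathrm EV_t^2\ge1/4$.
2. $W_1,\dots,W_T$ have the same marginal law.
3. For two independent units, $\mathrm E\{g(S_t)-g(S_{t+1})\}^2\ge2\gamma\,\mathrm Eg(S_t)^2$ for all $t<T$ and all bounded antisymmetric $g$.

Condition 3 holds if the maximal correlation of $W_t$ and $W_{t+1}$ is at most $1-\gamma$, because maximal correlation is unchanged under independent products (Witsenhausen, 1975).

Let $\mathfrak R_N=\inf_{\hat\beta}\sup\mathrm E|\hat\beta-\beta_0|$. The supremum is over laws in $\mathcal P(\gamma)$ with $e_0$ and $p_0$ in the unit Hölder balls of orders $s_e$ and $s_p$.

**Theorem 4.3 (The maximum replaces the sum).** *Let $s_e,s_p>0$ and $s=\max(s_e,s_p)$. The constants below do not depend on $N\ge2$.*

*(a) For every $\gamma\in(0,1]$,*
$$
\mathfrak R_N\asymp N^{-1/2}\quad\text{if }s>d/2,\qquad\qquad \mathfrak R_N\le CN^{-s/d}\log^3N\quad\text{if }s\le d/2 .
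$$

*(b) Let $s<d/2$, let $m\ge1$ be an integer, and let $\gamma\le(8mT)^{-2}$. Then*
$$
\mathfrak R_N\ge c\,N^{-\frac{s(m+1)}{md+2s}} .
$$

The exponent in (b) is below $1/2$ for every $m$. Hence $s=d/2$ is the root-$N$ threshold for every fixed $\gamma\le(8T)^{-2}$. The exponent decreases to $s/d$ as $m$ grows. Hence $\min(1/2,s/d)$ is, up to logarithms, the largest exponent attainable for all $\gamma>0$.

The same construction applies when all one knows is the accuracy of two first-stage fits. We take these fits to be zero.

**Corollary 4.1 (Failure of the product rule).** *Let $\gamma\le(8T)^{-2}$ and $\rho_e,\rho_p\in(0,1]$. Over laws in $\mathcal P(\gamma)$ with $\|e_0\|_\infty\le\rho_e$ and $\|p_0\|_\infty\le\rho_p$, the minimax risk is of order*
$$
N^{-1/2}+\min(\rho_e,\rho_p).
$$

**Remark 4.1 (Both features are needed).** The class $\mathcal P(\gamma)$ allows any marginal law of the controls, but this freedom alone does not cause the loss. Without unit effects, use one period and partial out $k=o(N)$ piecewise polynomials, as in Donald and Newey (1994). With $\mathsf M$ the residual projection, the error is $P'\mathsf M(e_0+U)/P'\mathsf MP$. For any design, the denominator is $V'V+o_P(N)$ and the numerator is $O_P(\sqrt N)+O(Nk^{-(s_e+s_p)/d})$. So $s_e+s_p>d/2$ suffices. With unit effects and strict exogeneity, the same calculation applies to first differences.

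## 5. Verification of the Assumptions

### 5.1. Short and Long Panels

If $T\le\log^3(NT)$ and units are i.i.d., pair them arbitrarily, with $q=T$ and $M=\lfloor N/2\rfloor$. With bounded errors, Assumption 4.1 follows from (2.1). It also holds for i.i.d. pairs whose members are independent given a shared *stratum*, such as a product category, that is included in $\Phi_{it}$. Pairing within strata lets $f_0$ depend on the stratum.

In long panels, the mixing condition of SGCT and stationarity suffice. We adapt their device of leaving out neighboring periods.

**Lemma 5.1.** *Let $NT\to\infty$ with $T\ge\log^3(NT)$. Treat the unit effects as fixed, and let the errors be bounded. Suppose the units are independent and each is stationary, with $\beta$-mixing coefficients at most $Ce^{-ck}$ at lag $k$. Then one can form pairs with $q\asymp\log(NT)$ and $n\asymp NT$ that coincide, with probability tending to one, with pairs satisfying Assumptions 4.1 and 4.2 with $\gamma=1$. The stratum of a pair is its unit.*

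### 5.2. Scores

In Example 1, let $\bar V=D(W_\tau)-\mathrm E[D(W_\tau)\mid X_\tau,\tau,\text{stratum}]$ and $Q=\mathrm E\bar V\bar V'$.

**Lemma 5.2.** *If $Q$ is invertible, $\|Q^{-1}\bar V\|_\infty\le B$ and $\|f_0\|\le B$, then every score $A_j(f)=\beta_k$ satisfies Assumption 4.3.*

The approximate sparsity of $Q^{-1}$ assumed by SGCT is sufficient for this bound on $Q^{-1}\bar V$, but it is not needed.

### 5.3. Learners

The next lemma is a version of the chaining forecaster of Gaillard and Gerchinovitz (2015). The rates are those of Rakhlin and Sridharan (2014).

**Lemma 5.3.** *Suppose $f_0$ lies in a known bounded subset of $\mathcal H$ whose log covering numbers satisfy $H(\epsilon)\le C\{s_\beta\log(2d_\beta/\epsilon)+\epsilon^{-\omega}\}$ for $\epsilon\le1$. Then there is a learner with bounded announcements and*
$$
R\lesssim s_\beta\log(2d_\beta M)+\begin{cases}M^{\omega/(2+\omega)},&\omega<2,\\ \sqrt M\log(2M),&\omega=2,\\ M^{1-1/\omega},&\omega>2.\end{cases}
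$$

Consider Example 1 with $s_\beta$-sparse $\beta_0$ and with $e_0$ in any bounded class of entropy exponent $\omega<2$. This is the range in which the regression rate $n^{-1/(2+\omega)}$ beats $n^{-1/4}$. For both designs of Section 5.1, condition (4.1) then holds if $l=n^{o(1)}$ and $s_\beta l^{16}=o(\sqrt{NT})$.

## 6. Extensions and Limitations

Theorem 4.3 determines the threshold at each small fixed $\gamma$, but it determines the exponent below the threshold only as $\gamma\downarrow0$. A logarithmic gap remains at $s=d/2$. The least favorable controls lie on a fine grid, and we do not settle the case of a density bounded away from zero. We make no claim of semiparametric efficiency. Finally, Algorithm 1 requires two runs of the learner per target, and the learner of Lemma 5.3 is not computationally efficient in general.

## Appendix A. Tools

**Lemma A.1.** *Let $y_j$ be adapted with $|y_j|\le1$. Then $\mathrm E\exp\sum_j(y_j-\mathrm E_{j-1}y_j-\mathrm E_{j-1}y_j^2)\le1$. Hence, with probability at least $1-e^{-x}$,*
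$$
\sum_jy_j\le\sum_j\mathrm E_{j-1}y_j+\sum_j\mathrm E_{j-1}y_j^2+x .
$$

*Proof.* Use $e^y\le1+y+y^2$ on $[-1,1]$, then $1+u\le e^u$, then Markov's inequality. ∎

Let $\psi(u)=u/\sqrt{1+|u|}$ and $\Gamma(u)=\int_0^u\varphi$.

**Lemma A.2.** *For all real $u$ and $u'$:*

*(i) $\varphi(u)^2\le\psi(u)^2\le|u|\le1+\psi(u)^2$.*

*(ii) $0\le\Gamma(u)\le\{1+\log(1+|u|)\}\psi(u)^2$.*

*(iii) $\varphi(u)(u-u')\ge\Gamma(u)-\Gamma(u')+\tfrac18\{\psi(u)-\psi(u')\}^2$.*

*Proof.* Part (i) follows from $\log(1+v)\le v/\sqrt{1+v}$ for $v\ge0$ and from $\psi(u)^2=|u|-|u|/(1+|u|)$. Part (ii) follows from $\Gamma(u)\le|u|\log(1+|u|)$.

For (iii), let $\bar u=\max(|u|,|u'|)$. Since $\Gamma''\ge1/(1+\bar u)$ between $u$ and $u'$,
$$
\Gamma(u')-\Gamma(u)-\varphi(u)(u'-u)\ge\frac{(u-u')^2}{2(1+\bar u)} .
$$
It remains to show $|\psi(u)-\psi(u')|\le2|u-u'|/\sqrt{1+\bar u}$. If $0\le u\le u'$, this follows from $\psi(u)\ge u/\sqrt{1+u'}$. The other cases with equal signs are symmetric. If the signs differ, the left side is at most $2\psi(\bar u)$, and $\bar u\le|u-u'|$. ∎

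## Appendix B. Proofs of Theorems 4.1 and 4.2

### B.1. Proof of Theorem 4.1

Let $\delta_j^\pm=f_j^\pm-f_0$ and $u_j=\lambda\Delta(f_j^+-f_j^-)$. These functions are determined by the first $j-1$ pairs. Expectations involving $(S,S')$ treat them as fixed. Put
$$
\mathcal E(g,u)=\mathrm E\big[g(S)\{u(S)-u(S')\}\big],
$$
$$
\mathsf D^\pm=\sum_j|\delta_j^\pm|^2,\qquad \mathsf b^\pm=\sum_j\mathrm E_{j-1}\dot\Psi_j(\delta_j^\pm),\qquad \mathsf H=\sum_j\mathrm E\psi(u_j(S))^2 .
$$
By Assumption 4.1, for $g$ and $f$ determined by the past,
$$
\mathrm E_{j-1}I_j(g,f)=-\mathcal E\big(g,\Delta(f-f_0)\big). \tag{B.1}
$$

**Step 1: Positivity.** We have $2\mathcal E(g,g)=\mathrm E\{g(S)-g(S')\}^2+\mathrm Eg(S)^2-\mathrm Eg(S')^2$. Assumption 4.2 therefore gives
$$
\mathcal E(\Delta\delta_j^\pm,\Delta\delta_j^\pm)\ge\tfrac\gamma2|\delta_j^\pm|^2-C/M. \tag{B.2}
$$

Next, $\|u_j\|_\infty\le4B\lambda\le4BM$, and $\psi(u_j)$ is antisymmetric. Take expectations in Lemma A.2(iii) with $u=u_j(S)$ and $u'=u_j(S')$. By Assumption 4.2(b) and Lemma A.2(ii), the $\Gamma$ terms contribute at least $-\frac\gamma8\mathrm E\psi(u_j(S))^2$. By Assumption 4.2(a), the last term contributes at least $\frac\gamma4\mathrm E\psi(u_j(S))^2-B\lambda/(2M)$. Thus
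$$
\mathcal E(h_j,u_j)\ge2B\,\mathrm E\psi(u_j(S))^2-C\lambda/M .
$$
Lemma A.2(i) gives $\mathrm E[w(S)u_j(S)]\le B+B\,\mathrm E\psi(u_j(S))^2$. Since $M/\lambda=\bar R\ge1$,
$$
\mathsf b^+-\mathsf b^-=\frac1\lambda\sum_j\big\{\mathrm E[w(S)u_j(S)]-\mathcal E(h_j,u_j)\big\}\le C\bar R-\frac{B\mathsf H}{\lambda}. \tag{B.3}
$$

**Step 2: Concentration.** We have $\|h_j\|_\infty\le C\ell$ and $|Z_t(f_j^\pm)-Z_{t+r}(f_j^\pm)|\le10B$. Hence $G_j^\pm$ has norm at most $C\ell$.

Let $y_j$ be any of $I_j(\Delta\delta_j^\pm,f_j^\pm)$, $\dot\Psi_j(\delta_j^\pm)$ and $G_j^\pm(\delta_j^\pm)$. Jensen's inequality and Assumptions 4.2(b) and 4.3 give $|y_j|\le C\ell$ and $\mathrm E_{j-1}y_j^2\le C\ell^2|\delta_j^\pm|^2$. These constants depend only on $B$ and $\gamma$. So for large $C_0$, the functionals $\varrho G_j^\pm$ have norm at most one, and
$$
\varrho|y_j|\le1,\qquad \varrho\,\mathrm E_{j-1}y_j^2\le\tfrac\gamma{16}|\delta_j^\pm|^2 .
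$$
For each copy, apply Lemma A.1 to $\varrho I_j(\Delta\delta_j^\pm,f_j^\pm)$, to $\varrho\dot\Psi_j(\delta_j^\pm)$ and its negative, and to $\varrho^2G_j^\pm(\delta_j^\pm)^2$. By (B.1) and (B.2), with probability at least $1-8e^{-x}$, both copies satisfy
$$
\begin{aligned}
-\sum_jI_j(\Delta\delta_j^\pm,f_j^\pm)&\ge\tfrac{7\gamma}{16}\mathsf D^\pm-C-x/\varrho,\\
\Big|\sum_j\dot\Psi_j(\delta_j^\pm)-\mathsf b^\pm\Big|&\le\tfrac\gamma{16}\mathsf D^\pm+x/\varrho,\\
\varrho\sum_jG_j^\pm(\delta_j^\pm)^2&\le\tfrac\gamma8\mathsf D^\pm+x/\varrho .
\end{aligned} \tag{B.4}
$$
We work on this event.

**Step 3: Regret.** By (2.3),
$$
\sum_jG_j^\pm(\delta_j^\pm)\le\frac{R}{2\varrho}+\frac\varrho2\sum_jG_j^\pm(\delta_j^\pm)^2 .
$$
Combining this with (B.4) gives
$$
\tfrac\gamma4\mathsf D^+-\mathsf b^+\le C\bar R,\qquad \tfrac\gamma4\mathsf D^-+\mathsf b^-\le C\bar R. \tag{B.5}
$$
Adding both inequalities to (B.3) yields $\frac\gamma4(\mathsf D^++\mathsf D^-)+B\mathsf H/\lambda\le C\bar R$. Hence $\mathsf D^\pm\le C\bar R$ and $\mathsf H\le CM$.

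The same three inequalities give $\mathsf b^+\ge-C\bar R$, $\mathsf b^-\le C\bar R$ and $\mathsf b^+\le\mathsf b^-+C\bar R$. Hence $|\mathsf b^\pm|\le C\bar R$.

**Step 4: Conclusion.** Because $\Psi_j$ is affine,
$$
\hat\theta-\theta_0-\frac1M\sum_j\zeta_j=\frac1{2M}\sum_j\{\dot\Psi_j(\delta_j^+)+\dot\Psi_j(\delta_j^-)\}.
$$
By (B.4) and Step 3, this is at most $C\bar R/M$ in absolute value. The bound on $\hat f$ follows by convexity.

Finally, $\zeta_j=A_j(f_0)-\theta_0+I_j(h_j,f_0)$ has conditional mean zero and is bounded by $C\ell$. The quantity $(q-r)I_j(h_j,f_0)$ is the difference of the martingale sums $\sum_th_j(S_t)\varepsilon_t$ and $\sum_th_j(S_t)\varepsilon_{t+r}$. Since $\varphi^2\le\psi^2$, we get $\mathrm E_{j-1}\zeta_j^2\le C\{1+\mathrm E\psi(u_j(S))^2\}/q$. Sum over $j$ and use $\mathsf H\le CM$. ∎

### B.2. Proof of Theorem 4.2

We use Proposition 2.1, Corollary 4.2 and Lemma A.1 of Chernozhukov, Chetverikov and Kato (2017) in the following form. Let $\Xi_1,\dots,\Xi_K$ be independent centered vectors in $\mathbb R^{d_\theta}$, with $\mathrm E\Xi_{gk}^2\ge\varsigma^2$ and $\mathrm Ee^{|\Xi_{gk}|}\le C$. Let $\Sigma$ be their average covariance, and suppose $\log^7(d_\theta K)/K\to0$. Then $N(0,\Sigma)$ approximates the law of $K^{-1/2}\sum_g\Xi_g$ uniformly over rectangles. In probability, it likewise approximates the centered Gaussian law with their sample covariance. Moreover, moving the faces of a rectangle by $\epsilon$ changes its $N(0,\Sigma)$ probability by at most $C\epsilon\sqrt{\log(2d_\theta)}$.

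The conclusions of Theorem 4.1 hold for all groups and targets at once, except with probability $8Kd_\theta e^{-2l}\to0$. For each group and target, stop $\sum_j\zeta_j$ just before its predictable variation exceeds the bound in that theorem. Multiply the stopped sum by $\sqrt{qK/M}$ and add the artificial noise multiplied by $\sqrt{n/K}$. Call the result $\Xi_{gk}$.

The scaled martingale has predictable variation at most $C$. Its increments are at most $Clq\sqrt{K/n}=o(1)$. Lemma A.1 above gives $\mathrm Ee^{|\Xi_{gk}|}\le C$, so the cited results apply.

With probability tending to one no sum is stopped, and
$$
\max_g\big\|\sqrt{n/K}\,(\check\theta_g-\theta_0)-\Xi_g\big\|_\infty\le Cq\,l^3(R+1)\sqrt{K/n}=:\epsilon_n .
$$
By (4.1), $\sqrt K\epsilon_n=o(l^{-1/2})$, which gives (a).

A draw from $N(0,\hat\Sigma)$ is $K^{-1/2}\sum_g\eta_g\sqrt{n/K}(\check\theta_g-\bar\theta)$, with $\eta_g$ independent standard normal. Replacing the scaled estimates by the $\Xi_g$ changes this vector by $O_P(\epsilon_n\sqrt l)=o_P(l^{-1/2})$ in sup norm. This gives (b).

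By (a), $\|\bar\theta-\theta_0\|_\infty\le C\sqrt{l/n}$ with probability tending to one. Thresholding above this level removes all null coordinates and leaves an error $O(\sqrt{l/n})$ in each of the others. This gives (c). ∎

## Appendix C. Proofs of Theorem 4.3 and Corollary 4.1

### C.1. Upper Bounds

Use the first two periods, with $q=2$, $r=1$, $M=\lfloor N/2\rfloor$ and $x=1+\log N$. Theorem 4.1, with the martingale stopped as in Appendix B.2, gives
$$
\mathrm E\min(|\hat\theta-\theta_0|,2)\le C(N^{-1/2}+\bar R/N).
$$
A Hölder ball of order $s$ has entropy exponent $\omega=d/s$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). By Lemma 5.3, $\bar R/N$ is $o(N^{-1/2})$ if $s>d/2$, and is $O(N^{-s/d}\log^3N)$ otherwise. It remains to choose the scores. All estimates of $\beta_0$ are truncated to $[-1,1]$.

**Case $s=s_e$.** Take $A_j(f)=\beta$. Lemma 5.2 applies because $\mathrm E\operatorname{Var}(P_1\mid X_1)\ge\mathrm EV_1^2\ge1/4$.

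**Case $s=s_p$.** Apply Theorem 4.1 to equation (2.2), with outcome $P$, regressor $X$ and $f_0=p_0$. For $O\in\{Y,P\}$, compute from the first unit of the pair
$$
A^O(f)=O_1\{P_1-P_2-f(X_1)+f(X_2)\}.
$$
Then $A^O(p_0)=O_1(V_1-V_2)$. The two targets are $\theta^Y=\beta_0\mathrm EV_1^2$ and $\theta^P=\mathrm EV_1^2$.

Put $w(x)=\mathrm E[O_1\mid X_2=x]-\mathrm E[O_1\mid X_1=x]$, which is bounded by 2. Since $X_1$ and $X_2$ have the same law, $w(X_1)$ has mean zero and
$$
\mathrm E\dot A^O(f)=\mathrm E[w(X_1)f(X_1)]=\mathrm E[w(X_1)\Delta f(S_1)],\qquad \mathrm E\dot A^O(f)^2\le4\operatorname{Var}f(X_1)=2|f|^2 .
$$
So Assumption 4.3 holds, and $\hat\theta^Y/\max(\hat\theta^P,1/4)$ has the claimed risk.

**Corollary 4.1.** Let $\kappa=\mathrm E[P_1(P_1-P_2)]=\frac12\mathrm E(P_1-P_2)^2\ge\frac18$. The model gives
$$
\mathrm E[P_1(Y_1-Y_2)]=\beta_0\kappa+O(\rho_e),\qquad \mathrm E[Y_1(P_1-P_2)]=\beta_0\kappa+O(\rho_p).
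$$
Use the sample analogue of the identity with the smaller error.

### C.2. Lower Bounds

For the bound $cN^{-1/2}$, let $X$ be constant and set the nuisance functions and unit effects to zero. Let $P_t$ be i.i.d. uniform signs and let $Y_t$ be a sign with conditional mean $\beta_0P_t$. This is a regular parametric submodel of $\mathcal P(1)$.

The remaining bounds use one construction. The controls store a moving window of two streams of signals produced by feedback. The nuisance functions sum one stream over the window, and the choice of stream determines $\beta_0$. To learn which stream is used, one must follow a signal across the whole window, which is much longer than the panel.

Notation in the rest of this appendix is local. Constants may depend on $m,T,d,s_e,s_p$ unless called absolute. Let $a>0$ be small and let $K_0$ be a large absolute constant. Put
$$
L=2mT,\qquad b=K_0Ta,\qquad v_t=\tfrac12-(t-1)a^2b^2 .
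$$
For each hypothesis $h\in\{0,1\}$ we construct a unit with $\beta_0=-ha^2$.

**Step 1: Signals, treatments and outcomes.** A signal is $z_u=(z_u^0,z_u^1)$, where each *stream* $z_u^g=(z^g_{u,1},z^g_{u,2})$ lies in $\{\pm1\}^2$. The initial signals $z_{1-L},\dots,z_0$ are i.i.d. uniform. Let $\mathcal G_t$ be generated by these and by $(P_u,Y_u,z_u)_{1\le u<t}$. Define vectors in $\mathbb R^2$ by
$$
o_t=ab\sum_{u=1-L}^{t-1-L}z_u^h,\qquad \pi_t^g=b\sum_{u=1}^{t-1}z_u^g,\qquad \mu_t^g=\big(\pi^g_{t,1},\ \pi^g_{t,2}+ga^2\pi^g_{t,1}\big).
$$

Given $\mathcal G_t$, draw $P_t$ and $Y_t$ independently from $\{-1,0,1\}$, with means $o_{t,1}$ and $o_{t,2}$ and variance $v_t$. A variable with mean $o$ thus equals $\pm1$ with probability $(v_t+o^2\pm o)/2$. Write $\bar P=P_t-o_{t,1}$ and $\bar Y=Y_t-o_{t,2}$.

For $\chi\in\{\pm1\}^2$, write $\bar\chi=\chi-\mu_t^g$ and define
$$
\nu_t^g(\chi)=\tfrac14\big\{(1+\chi_1\mu^g_{t,1})(1+\chi_2\mu^g_{t,2})+gv_t\chi_1\chi_2\big\},
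$$
$$
\mathcal L_t^g(\chi)=\Big(1+\frac{a\bar\chi_1\bar P}{v_t}\Big)\Big(1+\frac{a(\bar\chi_2-ga\bar P)\bar Y}{v_t}\Big).
$$
For small $a$, $\nu_t^g$ is a probability law with mean $\mu_t^g$ and $\operatorname{Cov}(\chi_1,\chi_2)=gv_t$. Tilting it by the first factor of $\mathcal L_t^g$ moves the mean of $\bar\chi_2$ to $ga\bar P$. Hence $\nu_t^g\mathcal L_t^g$ is also a probability law. Moreover, for each fixed $\chi$,
$$
\mathrm E[\mathcal L_t^g(\chi)\mid\mathcal G_t]=1. \tag{C.1}
$$

**Step 2: Feedback.** We choose the law of $z_t^g$ so that $\nu_{t+1}^g$ averages to $\nu_t^g\mathcal L_t^g$. A law on $\{\pm1\}^2$ is determined by the means of $\bar\chi_1$, $\bar\chi_2$ and $\bar\chi_1\bar\chi_2$. Under $\nu_{t+1}^g$ with $z_t^g=(y_1,y_2)$, these means are
$$
by_1,\qquad b(y_2+ga^2y_1),\qquad gv_{t+1}+b^2y_1y_2+ga^2b^2=gv_t+b^2y_1y_2 .
$$
Let $\mathsf m_1,\mathsf m_2,\mathsf m_3$ be the same means under $\nu_t^g\mathcal L_t^g$. The required weights are
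$$
\Pi_t^g(y)=\frac14\Big\{1+y_1\frac{\mathsf m_1}{b}+y_2\frac{\mathsf m_2-ga^2\mathsf m_1}{b}+y_1y_2\frac{\mathsf m_3-gv_t}{b^2}\Big\}.
$$

We check that they are positive. Under $\nu_t^g$, the means of $\bar\chi_1^2\bar\chi_2$ and $\bar\chi_1\bar\chi_2^2$ are $-2gv_t\mu^g_{t,1}$ and $-2gv_t\mu^g_{t,2}$, and both are $O(bT)$. Expanding $\mathcal L_t^g$ shows that $\mathsf m_1$, $\mathsf m_2$ and $\mathsf m_3-gv_t$ are polynomials of degree at most three in $(\bar P,\bar Y)$. Their coefficients are $O(a)$, $O(a)$ and $O(abT+a^2)$ respectively, with absolute constants. Therefore $\Pi_t^g-\frac14$ has coefficients $O(1/K_0)$. Fix $K_0$ so that $\Pi_t^g\ge3/16$.

Given $(\mathcal G_t,P_t,Y_t)$, draw $z_t$ with probabilities
$$
\tfrac14\Pi_t^0(z_t^0)+\tfrac14\Pi_t^1(z_t^1)-\tfrac1{16}\ \ge\ \tfrac1{32}. \tag{C.2}
$$
The marginals are $\Pi_t^0$ and $\Pi_t^1$. By (C.1), $(\mathsf m_1,\mathsf m_2,\mathsf m_3)$ has mean $(0,0,gv_t)$ given $\mathcal G_t$. So $z_t$ is uniform given $\mathcal G_t$, and *all signals are i.i.d. uniform*.

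Let $\mathsf Q_h$ be the resulting law of one unit's signals, treatments and outcomes. It depends on $h$ only through the $o_t$.

**Step 3: Unit effects.** After period $T$, draw $\chi$ from $\nu_{T+1}^h$. By Step 2, (C.1) and backward induction, $\chi$ has law $\nu_t^h\mathcal L_t^h$ given $(\mathcal G_t,P_t,Y_t)$ and law $\nu_t^h$ given $\mathcal G_t$. By Bayes' rule, conditioning on $\chi$ multiplies the probabilities of $(P_t,Y_t)$ given $\mathcal G_t$ by $\mathcal L_t^h(\chi)$. With $\beta_0=-ha^2$ and $\mathsf w_t=o_t-a\pi_t^h$, this gives
$$
\begin{aligned}
\mathrm E[P_t\mid\mathcal G_t,\chi]&=o_{t,1}+a\bar\chi_1=\mathsf w_{t,1}+a\chi_1,\\
\mathrm E[Y_t\mid\mathcal G_t,\chi,P_t]&=o_{t,2}+a\bar\chi_2-ha^2\bar P=\beta_0P_t+\mathsf w_{t,2}-\beta_0\mathsf w_{t,1}+a\chi_2 .
\end{aligned}
$$

Define the *window* $\Lambda_t=(z_{t-1},\dots,z_{t-L})$ and let $F(\Lambda_t)=-ab\sum_{u=t-L}^{t-1}z_u^h$. Then $\mathsf w_t=F(\Lambda_t)-F(\Lambda_1)$. Set
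$$
p_0=F_1,\qquad e_0=F_2-\beta_0F_1,\qquad \xi=a\chi_1-p_0(\Lambda_1),\qquad \alpha=a\chi_2-e_0(\Lambda_1).
$$
The two conditional means are then exactly
$$
p_0(\Lambda_t)+\xi\qquad\text{and}\qquad\beta_0P_t+e_0(\Lambda_t)+\alpha .
$$
Both $p_0$ and $e_0$ are bounded by $Ca^2$.

**Step 4: Controls.** Fix an integer $k\ge1$. Place $16^Lk$ disjoint cubes of side $ck^{-1/d}$ in $[0,1]^d$. Denote their centers by $x(J,\Lambda)$, where $J\le k$ is a *cell* and $\Lambda$ is a possible window. For each cell fix a permutation $\sigma_J$ of the possible windows. Let
$$
X_t=x\big(J_t,\sigma_{J_t}(\Lambda_t)\big),
$$
where the $J_t$ are i.i.d. uniform and independent of everything above.

Given the permutations, $p_0$ and $e_0$ are functions of $X_t$. Extend them to $[0,1]^d$ by a smooth bump in each cube. Their Hölder norms are at most $Ca^2k^{s/d}$, so they lie in the unit balls if
$$
a^2\le ck^{-s/d}. \tag{C.3}
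$$

We verify that the law belongs to $\mathcal P(\gamma)$. Step 3 and iterated expectations give (2.1) and (2.2). Condition 1 holds for small $a$, since $\mathrm EV_t^2=\frac12+O(a)$.

For condition 2, the law of $P_t$ given $\mathcal G_t$ depends only on signals that have left the window. So $P_t$ is independent of $X_t$, which is uniform on the centers. Also $\mathrm EP_t=0$ and $\mathrm EP_t^2=v_t+\mathrm Eo_{t,1}^2=\frac12$. Thus the law of $W_t$ does not depend on $t$.

For condition 3, consider the stationary reference process in which the signals, cells and treatments are all independent and have these same marginal laws. By (C.2), and since the conditional law of $P_{t+1}$ is at least half its marginal law, the law of $(W_t,W_{t+1})$ is at least $1/4$ times its reference law. For two units the factor is $1/16$. In the reference process, $S_1$ and $S_{L+1}$ are independent and antisymmetric functions have mean zero. Hence
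$$
2\mathrm Eg(S_1)^2=\mathrm E_{\rm ref}\{g(S_1)-g(S_{L+1})\}^2\le L^2\,\mathrm E_{\rm ref}\{g(S_1)-g(S_2)\}^2 .
$$
Condition 3 therefore holds with $\gamma=1/(16L^2)=(8mT)^{-2}$.

**Step 5: Two properties of $\mathsf Q_h$.** Every conditional probability defining $\mathsf Q_h$ is bounded below and Lipschitz in $o_t$, and $|o_t|\le Ca^2$. Hence $d\mathsf Q_0/d\mathsf Q_1=1+O(a^2)$, and
$$
\mathrm{KL}(\mathsf Q_0\|\mathsf Q_1)\le Ca^4. \tag{C.4}
$$

Next, let $c^*$ be an integer with $T-1-L\le c^*\le0$. *Exchanging the two streams at all dates $u\le c^*$ carries $\mathsf Q_0$ to $\mathsf Q_1$.* Indeed, the exchange preserves the law of the initial signals, affects every signal that enters $o_1,\dots,o_T$, and affects no signal with $u\ge1$.

**Step 6: Small trees carry no information.** Draw the permutations independently and uniformly, once for the whole sample. Let $\bar{\mathsf Q}_h$ be the resulting mixture law of the observed data of $N$ units.

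The cells $J_{it}$ are observed and have the same law under both hypotheses, so we condition on them. Form a bipartite multigraph on units and cells, with an edge from $i$ to $J_{it}$ for each observation. Different connected components have independent data under each mixture. Call a component *good* if it is a tree with at most $m$ units. Parallel edges count as a cycle.

In a good component, choose integers $c_i$ for the units and $l_J$ for the cells such that
$$
l_{J_{it}}=t-c_i\quad\text{on every edge.}
$$
This is possible on a tree, starting from $c_i=-(m-1)(T-1)$ at one unit. Units that share a cell have values differing by at most $T-1$. So every $c_i$ lies in $[-2(m-1)(T-1),0]\subset[T-1-L,0]$.

Exchange the streams of each unit $i$ at dates $u\le c_i$. By Step 5, this turns hypothesis 0 into hypothesis 1. It leaves treatments and outcomes unchanged. It acts on $\Lambda_{it}$ by exchanging the streams at all lags of at least $t-c_i=l_{J_{it}}$. This is a permutation of the windows that depends only on the cell. Composing $\sigma_J$ with a fixed permutation leaves it uniform. Hence the data of a good component have *exactly the same law* under the two mixtures.

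Any other component contributes at most $Ca^4$ per unit to the divergence, by (C.4) and the data processing inequality.

**Step 7: Other components are rare.** Let $k\ge N$. A given set of $j\le m+1$ units is connected through its cells only if it visits at most $jT-j+1$ distinct cells. This has probability at most $Ck^{-(j-1)}$. It is connected and contains a cycle only if it visits at most $jT-j$ cells. This has probability at most $Ck^{-j}$.

Suppose the component of a given unit is not good. Then that unit belongs either to a connected set of $m+1$ units or to a connected set of at most $m$ units with a cycle. By a union bound, this has probability at most $C\{(N/k)^m+1/k\}$. Therefore
$$
\mathrm{KL}(\bar{\mathsf Q}_0\|\bar{\mathsf Q}_1)\le Ca^4N\{(N/k)^m+1/k\}. \tag{C.5}
$$

**Step 8: Conclusion.** The two hypotheses have values of $\beta_0$ that differ by $a^2$. If the right side of (C.5) is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Le Cam's two-point bound then gives minimax risk at least $a^2/4$.

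For Theorem 4.3(b), take
$$
k=\big\lceil N^{(m+1)/(m+2s/d)}\big\rceil,\qquad a^2=ck^{-s/d},
$$
with $c$ small. Then $k\ge N$ because $s<d/2$. Condition (C.3) holds, and (C.5) is at most $Cc^2$. Finally, $a^2\asymp N^{-s(m+1)/(md+2s)}$.

For Corollary 4.1, condition (C.3) is not needed. Take $m=1$ and $a^2=c\min(\rho_e,\rho_p)$, and let $k$ be large enough. ∎

## Appendix D. Proofs for Section 5

**Proof of Lemma 5.1.** Let $r=\lceil C_1\log(NT)\rceil$ with $C_1$ large, and let $q=2r$. Cut each unit into blocks of length $q$ separated by gaps of length $r$. This gives $G=\lfloor T/(6r)\rfloor$ pairs of blocks per unit. By Berbee's coupling (see Appendix A of SGCT), all blocks coincide with mutually independent copies, except with probability at most $CNTe^{-cr}\to0$.

Draw $M=\lfloor NG/2\rfloor$ unit labels independently and uniformly. At each draw, use the next unused pair of that unit. By Chernoff's bound, some unit runs out with probability at most $Ne^{-G/6}\to0$. Outside these two events the pairs agree with an i.i.d. sequence in which the two blocks are i.i.d. given the label.

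For that sequence, (2.1) gives Assumption 4.1 and stationarity gives Assumption 4.2(b). Given the label, an antisymmetric $g(S)$ has mean zero. Mixing then gives $|\mathrm E[g(S)g(S')]|\le Ce^{-cr}\|g\|_\infty^2\le\|g\|_\infty^2/(2M)$. This is Assumption 4.2(a) with $\gamma=1$. ∎

**Proof of Lemma 5.2.** Let $v=(Q^{-1}\bar V)_k$. Then $\mathrm E[vf(W_\tau)]=\beta_k$. Given $\tau$ and the stratum, $v$ has mean zero and is independent of $\tilde W_\tau$, so $\mathrm E[vf(\tilde W_\tau)]=0$. Take $w=\mathrm E[v\mid S]$. The Cauchy–Schwarz inequality gives $\beta_k^2\le B^2|f|^2$. The remaining conditions are immediate. ∎

**Proof of Lemma 5.3.** Let $\epsilon_i=2^{-i}M^{-1/(2+\omega)}$, and choose $k$ with $\epsilon_k\asymp M^{-1/\omega}$. Using nets at these scales, write $f_0=g_0+\dots+g_k$ up to an error of norm at most $\epsilon_k$. Here $g_0$ lies in the $\epsilon_0$-net. For $i\ge1$, $g_i$ lies in a known set of at most $e^{2H(\epsilon_i)}$ elements, each of norm at most $3\epsilon_i$.

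Run exponential weights on each set. Let $f_{ji}$ be the weighted average at level $i$, and announce $f_j=\sum_if_{ji}$. At levels $i\ge1$, use the linear loss $G_j$. The standard bound for bounded linear losses (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives
$$
\sum_jG_j(f_{ji}-g_i)\le C\epsilon_i\sqrt{MH(\epsilon_i)} .
$$
At level 0, use the loss $g\mapsto\{G_j(g-f_{j0})+2\}^2$, which is exp-concave on a bounded range. The regret for such losses is at most a constant times the log cardinality (ibid., Section 3.3), so
$$
\sum_j\big\{2G_j(f_{j0}-g_0)-\tfrac12G_j(f_{j0}-g_0)^2\big\}\le CH(\epsilon_0).
$$
Since $f_j-f_0$ and $f_{j0}-g_0$ differ by $O(\epsilon_0)$ in norm, we have $\frac12G_j(f_{j0}-g_0)^2\le G_j(f_j-f_0)^2+C\epsilon_0^2$. Adding the bounds gives (2.3) with
$$
R\le C\Big\{H(\epsilon_0)+M\epsilon_0^2+M\epsilon_k+\sqrt M\sum_{i=1}^k\epsilon_i\sqrt{H(\epsilon_i)}\Big\}.
$$
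Substituting the bound on $H$ completes the proof. ∎

## References

Anderson, T. W. and Hsiao, C. (1981). Estimation of dynamic models with error components. *J. Amer. Statist. Assoc.* 76.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics J.* 21.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Chernozhukov, V., Fernández-Val, I., Huang, C. and Wang, W. (2024). Arellano-Bond LASSO estimator for dynamic linear panel models. arXiv:2402.00584.

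Clarke, P. S. and Polselli, A. (2023). Double machine learning for static panel models with fixed effects. arXiv:2312.08174.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* 50.

Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. *COLT*.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28.

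Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Rakhlin, A. and Sridharan, K. (2014). Online nonparametric regression. *COLT*.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3.

Semenova, V., Goldman, M., Chernozhukov, V. and Taddy, M. (2023). Inference on heterogeneous treatment effects in high-dimensional dynamic panels under weak dependence. *Quantitative Economics* 14.

Su, L. and Lu, X. (2013). Nonparametric dynamic panel data models: kernel estimation and specification testing. *J. Econometrics* 176.

Tsitsiklis, J. N. and Van Roy, B. (1999). Average cost temporal-difference learning. *Automatica* 35.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

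Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.

Wu, P., Sun, K. and Xiao, Z. (2026). Double/debiased machine learning for continuous treatment effects in panel data with endogeneity. arXiv:2605.17910.
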